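\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{A Single-Level Proof for Variance-Reduced Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang, Ji and Liang showed that two algorithms, MRBO and VRBO, solve stochastic
nonconvex-strongly-convex bilevel problems with complexity $\tO(\epsilon^{-1.5})$. We give a short,
self-contained proof of both convergence theorems. We regard each algorithm as an inexact gradient
method on one smooth function of both variables, so that one descent inequality replaces all
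recursions for the inner tracking error. The proof uses the original assumptions and covers the
original parameter ranges, and its constants do not grow with the length of the Neumann series.
Where our bounds correct the printed ones, we show by example that the correction is necessary.
\end{abstract}

\section{Introduction}

Hyperparameter tuning and meta-learning both lead to stochastic bilevel problems of the form
\begin{equation}\label{eq:main}
\min_{x\in\mathbb{R}^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad
y^*(x)=\argmin_{y\in\mathbb{R}^{d_y}}g(x,y),
\end{equation}
where $f=\E_\xi F(\cdot\,;\xi)$ and $g=\E_\zeta G(\cdot\,;\zeta)$. We take $g$ strongly convex in
$y$, allow $\Phi$ to be nonconvex, and seek an \emph{$\epsilon$-stationary point}, that is, a random
$\bar x$ with $\E\|\nabla\Phi(\bar x)\|^2\le\epsilon$.

Yang, Ji and Liang \cite{YJL} lowered the cost of this task from $\tO(\epsilon^{-2})$ \cite{JYL} to
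$\tO(\epsilon^{-1.5})$, by a single-loop method (MRBO) and by a double-loop method (VRBO). Their two
analyses take twenty-one lemmas and import further estimates from \cite{JYL,HGPH,LYHZ}. Much of this
work follows $y_k$ as it chases the moving target $y^*(x_k)$, and then couples the resulting
recursion to those for the objective and the estimators. The single-level methods underneath, STORM
\cite{CO} and SARAH/SPIDER \cite{NLST,FLLZ}, need only a descent inequality and a variance
inequality. This suggests a question.
\begin{itemize}
\item Do one descent inequality and one variance inequality also suffice in the bilevel case, for
both the {\bf single-loop} and the {\bf double-loop} algorithm?
\end{itemize}

\subsection{Main Contributions}

We show that they do. Let $g^*(x)=\min_y g(x,y)$ and $\Phi^*=\inf\Phi$, and for a weight $c>0$ put
\begin{equation}\label{eq:Psi}
\Psi(x,y)=\Phi(x)-\Phi^*+c\,\big(g(x,y)-g^*(x)\big).
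\end{equation}
The inner gradient is exactly $\nabla_y\Psi/c$. Up to truncation error, the approximate
hypergradient differs from $\nabla_x\Psi$ by a multiple of $\|y-y^*(x)\|$, and this is at most a
multiple of $\|\nabla_y\Psi\|$. The tracking error is therefore just a {\bf relative error in the
gradient of $\Psi$}, which the ordinary descent lemma absorbs (Proposition~\ref{prop:descent}). We
never bound one tracking error in terms of the previous one.

The second simplification concerns the hypergradient estimator. In Horner form, its Lipschitz
constant follows from a one-line induction and does not depend on the length $Q$ of the Neumann
series (Proposition~\ref{prop:est}). Letting $Q\to\infty$ then gives the smoothness of $\Psi$, so no
separate regularity lemmas are needed. Table~\ref{tb} compares the proof with earlier ones. Apart
from calculus, the only outside result we use is the Efron--Stein inequality, and only for the
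dependence of a constant on the batch size.

\begin{table}[t]
\centering\small
\caption{Ingredients of $\tO(\epsilon^{-1.5})$ analyses for bilevel optimization.}\label{tb}
\smallskip
\begin{tabular}{|l|l|l|}\hline
Analysis & Tracking recursions & Lipschitz bound for estimator\\\hline\hline
MRBO \cite{YJL} & for $\|y-y^*(x)\|^2$ & $\cO(Q^2)$\\\hline
VRBO \cite{YJL} & for $\|\nabla_yg\|^2$ & $\cO(Q^2)$\\\hline
SUSTAIN \cite{SUSTAIN} & for $\|y-y^*(x)\|^2$ & $\cO(Q^{3/2})$ (another estimator)\\\hline
ALS-SPIDER \cite{HS} & for $y$ and an auxiliary variable & no Neumann series\\\hline
MRBO and VRBO (here) & none & $\cO(1)$\\\hline
\end{tabular}
\end{table}

\subsection{Related Works}

\noindent{\bf Variance-reduced bilevel methods:} The algorithms and the rates proved here are those
of \cite{YJL}. Khanduri et al.\ \cite{SUSTAIN} obtained the single-loop rate concurrently, with a
potential made of the objective, the tracking error and two estimation errors. Later analyses such as
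\cite{HS,PnP} treat different algorithms, in which an auxiliary variable replaces the Neumann series.

\medskip\noindent{\bf Potential functions:} Adding an inner optimality gap to the outer objective is
an existing idea. Yang, Kiyavash and He \cite{YKH} used it for minimax problems. The closest argument
to ours is that of Chen, Yao and Luo \cite{CYL}, who combined this minimax potential with SPIDER and
scaled the weight by the ratio of the stepsizes, as we do for MRBO. In bilevel optimization the gap
$g-g^*$ appears in the momentum analysis of Huang \cite{Huang} and in penalty methods \cite{KKWN}.
Dieuleveut et al.\ \cite{DFMW} study variance reduction for general non-gradient fields with a smooth
Lyapunov function. What we add is the direct comparison of the hypergradient with $\nabla_x\Psi$,
which lets one inequality serve both simultaneous and nested updates.

\medskip\noindent{\bf Recursive estimators:} Proposition~\ref{prop:var} is the standard estimate of
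\cite{CO,FLLZ,TPPN}. The weights $1/\eta_{k-1}$ in the proof of Theorem~\ref{thm:mrbo} come from
\cite{CO}, and the large first batch in Corollary~\ref{cor:mrbo} from \cite{TPPN}. The descent lemma
is used as in \cite{PAGE}. The monotonicity in Proposition~\ref{prop:inner} is a pathwise form of an
observation in \cite{NLST}.

\medskip\noindent{\bf Neumann series estimators:} These go back to \cite{GW}, and the version used
here to \cite{JYL}. Bounds on the norm of the sampled series are known; see, for example, \cite{GHL}.
The estimator of \cite{GW} samples a single term of the series, and its variance can grow with $Q$
\cite{CBG}. Ours sums all the terms.

\section{The Two Algorithms}

Write $z=(x,y)$. By implicit differentiation, $\nabla\Phi(x)=h_\infty(x,y^*(x))$, where
\[
h_\infty=\nabla_xf-\nabla_x\nabla_yg\,[\nabla_y^2g]^{-1}\nabla_yf .
\]
Fix $\eta>0$ and an integer $Q\ge1$. Draw independent batches
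$\mathcal B_F,\mathcal B_G,\mathcal B_1,\dots,\mathcal B_Q$, each of $S$ i.i.d.\ samples; a batch
used as an argument denotes the average over it. The hypergradient estimator is
\begin{equation}\label{eq:est}
\widehat h(z)=\nabla_xF(z;\mathcal B_F)-JN_Q\nabla_yF(z;\mathcal B_F),\qquad
N_j=\eta\sum_{i=0}^{j}A_{i+1}\cdots A_j,
\end{equation}
where $J=\nabla_x\nabla_yG(z;\mathcal B_G)$, $A_j=I-\eta\nabla_y^2G(z;\mathcal B_j)$, and an empty
product is $I$. Let $h=\E\widehat h$. Let $\widehat r(z)$ be a batch average of
$\nabla_yG(z;\zeta)$. Every update below draws fresh maps $(\widehat h,\widehat r)$ and uses the same
draw at the two points it involves.

\subsection{Momentum-based Recursive Bilevel Optimizer (MRBO)}

Let $\eta_k=d/(m+k)^{1/3}$. Start at $z_1$ with $v_1=\widehat h(z_1)$ and $u_1=\widehat r(z_1)$,
computed with batch size $S_0$. For $k\ge1$, with batch size $S$, set
\begin{align*}
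z_{k+1}&=(x_k-\gamma\eta_kv_k,\ y_k-\lambda\eta_ku_k),\\
v_{k+1}&=\widehat h(z_{k+1})+(1-c_1\eta_k^2)\big(v_k-\widehat h(z_k)\big),\\
u_{k+1}&=\widehat r(z_{k+1})+(1-c_2\eta_k^2)\big(u_k-\widehat r(z_k)\big).
\end{align*}
The algorithm of \cite{YJL} is the case $S_0=S$. As in the proof of their Theorem~1, the starting
point has index $1$.

\subsection{Variance Reduction Bilevel Optimizer (VRBO)}

Here $\widehat h$ with batch size $S$ means the average of $S$ independent copies of \eqref{eq:est},
each with batch size one. The method starts at $z_0$ and carries estimates $(v,u)$. After every move
from a point $z$ to a point $z^+$, it updates them with batch size $S_2$:
\[
v\leftarrow v+\widehat h(z^+)-\widehat h(z),\qquad u\leftarrow u+\widehat r(z^+)-\widehat r(z).
\]
Outer iteration $k=0,1,\dots$ has three steps.
\begin{enumerate}
\item If $q$ divides $k$, restart: $(v,u)\leftarrow(\widehat h(z_k),\widehat r(z_k))$ with batch
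size $S_1$.
\item Let $v_k$ be the current $v$, and move from $z_k$ to $z_{k,0}=(x_k-\alpha v_k,y_k)$.
\item For $t=0,\dots,n-1$, move to $z_{k,t+1}=z_{k,t}-(0,\beta u_{k,t})$. Set $z_{k+1}=z_{k,n}$.
\end{enumerate}
For $0\le t\le n$, $u_{k,t}$ is the value of $u$ updated on arrival at $z_{k,t}$, before any restart.
The number $n$ is called $m+1$ in \cite{YJL}.

\section{Main Results}

\subsection{Technical Assumptions and Definitions}

We work under the assumptions of \cite{YJL}. As there, $\Phi^*$ is understood to be finite, $F$ to be
$C^1$ and $G$ to be $C^2$.

\begin{Assumption}\label{a1}
Every $G(x,\cdot\,;\zeta)$ is $\mu$-strongly convex.
\end{Assumption}
\begin{Assumption}\label{a2}
For all $\xi$ and $\zeta$, the maps $F$, $\nabla F$, $\nabla G$, $\nabla_x\nabla_yG$ and
$\nabla_y^2G$ are Lipschitz in $z$, with constants $M$, $L$, $L$, $\tau$ and $\rho$ respectively.
\end{Assumption}
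\begin{Assumption}\label{a3}
For all $z$, $\E\|\nabla G(z;\zeta)-\nabla g(z)\|^2\le\sigma^2$.
\end{Assumption}

These assumptions and the condition $\eta<1/L$ are in force throughout. Let $\kappa=L/\mu$, and fix
any
\[
\ell\ \ge\ \ell_0:=L+\frac{M\tau}{\mu}+\frac{LM\rho}{\mu^2}+\frac{L^2}{\mu}.
\]
Define
\begin{gather*}
\nu=\min\{\eta(Q+1),1/\mu\},\qquad
\bar\sigma^2=\max\{\sigma^2,(1+3L^2\nu^2)M^2\},\qquad
C_Q=\kappa M(1-\eta\mu)^{Q+1},\\
\delta(z)=\|y-y^*(x)\|,\qquad \Gamma(z)=\Phi(x)-\Phi^*+\ell\,\delta(z)^2 .
\end{gather*}
Note that $\bar\sigma^2\le\max\{\sigma^2,4\kappa^2M^2\}$ for every $Q$. Strong convexity and
smoothness give $\|\nabla_yg\|\ge\mu\delta$ and $0\le g-g^*\le\frac L2\delta^2$. The map $y^*$ is
$\kappa$-Lipschitz, since its Jacobian is $-[\nabla_y^2g]^{-1}(\nabla_x\nabla_yg)^\top$.

For estimates $(v,u)$ held at a point $z$, define the errors and the residual
\[
e^x=v-h(z),\qquad e^y=u-\nabla_yg(z),\qquad
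R=\tfrac14\big(\ell^2\delta(z)^2+\|e^x\|^2+\|v\|^2\big).
\]
Along the iterations, $\delta$, $e^x$, $e^y$ and $R$ carry the indices of the iterate.

\subsection{Convergence Analysis of MRBO Algorithm}

We begin with three propositions that serve both algorithms. The first describes the estimator.

\begin{proposition}\label{prop:est}
In both algorithms, every realization of $\widehat h$ is $\ell$-Lipschitz. So are $h$ and $h_\infty$,
and $\|h-h_\infty\|\le C_Q$. With batch size $S$,
$\E\|\widehat h(z)-h(z)\|^2\le\bar\sigma^2/S$ for all $z$.
\end{proposition}

It follows that $\|\nabla\Phi(x)\|\le\ell\delta+C_Q+\|e^x\|+\|v\|$. Hence
\begin{equation}\label{eq:grad}
\|\nabla\Phi(x)\|^2\le16R+4C_Q^2,
\end{equation}
and it is enough to bound $R$. The second proposition is the key step. It is deterministic.

\begin{proposition}\label{prop:descent}
Let $0<c\le\ell/L$, $0\le a\le\frac1{15\kappa\ell}$ and $0\le b\le\frac1{6L}$. For any $z,v,u$, the
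point $z^+=(x-av,y-bu)$ satisfies
\begin{align*}
\Psi(z^+)-\Psi(z)+aR\le{}& a\Big(2C_Q^2+\tfrac94\|e^x\|^2+5\ell^2\delta(z)^2-\tfrac1{12}\|v\|^2\Big)\\
&+\frac{cb}2\Big(\|e^y\|^2-\mu^2\delta(z)^2-\tfrac56\|u\|^2\Big).
\end{align*}
\end{proposition}

The two terms in $\delta$ cancel when $cb\mu^2=10a\ell^2$. What remains is the single-level balance
between estimation errors and squared steps, and the third proposition bounds the former by the latter.

\begin{proposition}\label{prop:var}
Let $\widehat p$ be an average of $B$ i.i.d.\ random $\Lambda$-Lipschitz maps, with mean $p$ and with
$\E\|\widehat p-p\|^2\le s^2$ at every point. Let $(z,z^+,w)$ be square-integrable and independent of
$\widehat p$. For $\theta\in[0,1]$, the vector $w^+=\widehat p(z^+)+(1-\theta)(w-\widehat p(z))$
satisfies
\[
\E\|w^+-p(z^+)\|^2\le(1-\theta)\,\E\|w-p(z)\|^2
+\E\Big(\theta s+\frac{\Lambda}{\sqrt B}\|z^+-z\|\Big)^2 .
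\]
\end{proposition}

Adding these two inequalities gives the convergence of MRBO.

\begin{theorem}\label{thm:mrbo}
Run MRBO with $d>0$, $m\ge\max\{1,d^3,(c_1d)^3,(c_2d)^3\}$ and
\[
0<\lambda\le\frac1{6L},\qquad 0<\gamma\le\frac{\lambda\mu}{10\kappa\ell},\qquad
c_1\ge\frac2{3d^3}+\frac{9\lambda\mu}4,\qquad c_2\ge\frac2{3d^3}+\frac{5\lambda\ell^2}{\mu}.
\]
Then for every $K\ge1$,
\[
\frac1K\sum_{k=1}^K\E\left[\frac{\ell^2}4\|y_k-y^*(x_k)\|^2+\frac14\|e_k^x\|^2
+\frac{\|x_{k+1}-x_k\|^2}{4\gamma^2\eta_k^2}\right]\le\frac{M'}K(m+K)^{1/3},
\]
where
\[
M'=\frac{\Gamma(z_1)}{\gamma d}
+\left(\frac{2\bar\sigma^2(c_1^2+c_2^2)d^2}{S\lambda\mu}+\frac{2C_Q^2d^2}{\eta_K^2}\right)
\log\Big(1+\frac Km\Big)+\frac{2\bar\sigma^2}{S_0\lambda\mu d\eta_0}.
\]
\end{theorem}

Theorem~1 of \cite{YJL} is the case where $\ell$ is their constant $L'$, $S_0=S$ and $y_1=y^*(x_1)$.
Its numerical constants are recovered too, once the slips in its variance terms are corrected; see
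Appendix~\ref{app:compare}.

\begin{coro}\label{cor:mrbo}
With $S_0=S=\cO(1)$ and $Q=\cO(\log\frac1\epsilon)$, MRBO reaches an $\epsilon$-stationary point using
$\tO(\epsilon^{-1.5})$ gradients, Jacobian-vector products and Hessian-vector products. With a first
batch of size $S_0=\Theta(\epsilon^{-0.5})$, the first two counts become $\cO(\epsilon^{-1.5})$.
\end{coro}

\subsection{Convergence Analysis of VRBO Algorithm}

VRBO moves $x$ and $y$ at different times, so the terms in $\delta$ do not cancel within one step.
Instead, the inner steps that precede an $x$-step pay for it.

\begin{proposition}\label{prop:inner}
If $\beta\le1/L$, then on every sample path
\[
\mu^2\delta_{k+1}^2\le\frac2n\sum_{t=0}^{n-1}\|u_{k,t}\|^2+2\|e^y_{k,n}\|^2 .
\]
\end{proposition}

This is the only additional fact needed.

\begin{theorem}\label{thm:vrbo}
Run VRBO with $0<\alpha\le\frac1{15\kappa\ell}$, $0<\beta\le\frac1{9L}$, $n\ge\frac{16}{\mu\beta}$ and
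$qn\le16S_2$. Then for every $K\ge1$,
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2\le\frac{16\,\Gamma(z_0)}{\alpha K}
+\Big(36+\frac{9\ell\beta n}{\alpha L}\Big)\frac{\bar\sigma^2}{S_1}+36C_Q^2 .
\]
\end{theorem}

None of the conditions involves $Q$. With constant $\alpha,\beta,n$, the bound is
$\cO\big(\frac1K+\frac1{S_1}+(1-\eta\mu)^{2Q}\big)$. This removes the factors $Q^4$, $Q^6$ and $Q^4$
from the three terms in Theorem~2 of \cite{YJL}. The $Q$-dependent parameters chosen there are covered
as well; see Appendix~\ref{app:compare}.

\begin{coro}\label{cor:vrbo}
With $K,S_1=\Theta(\epsilon^{-1})$, $q,S_2=\Theta(\epsilon^{-0.5})$ and $Q=\cO(\log\frac1\epsilon)$,
VRBO reaches an $\epsilon$-stationary point using $\cO(\epsilon^{-1.5})$ gradients and Jacobian-vector
products, and $\cO(\epsilon^{-1.5}\log\frac1\epsilon)$ Hessian-vector products.
\end{coro}

\section{Conclusion}

MRBO and VRBO can be analyzed as STORM and block-coordinate SPIDER on the single function $\Psi$, with
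a gradient oracle that has a relative bias. The bilevel structure enters the descent inequality only
through the smoothness of $\Psi$ and the size of that bias. Since Proposition~\ref{prop:descent} holds
for arbitrary directions $(v,u)$, it is available for other estimators and update schedules as well.

\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\medskip\noindent
The sampled maps are uniformly Lipschitz and have bounded variance, so all iterates and estimates are
square-integrable by induction. Since $\Psi$ grows at most quadratically, every expectation below is
finite.

\section{Proof of Theorem~\ref{thm:mrbo}}

\subsection{Proofs of Supporting Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
It suffices to treat \eqref{eq:est}, because the VRBO estimator averages independent copies of it.

\emph{Lipschitz constant.} We have $0\preceq A_j\preceq(1-\eta\mu)I$, so $\|N_j\|\le\nu\le1/\mu$.
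Horner's rule, $N_0=\eta I$ and $N_j=\eta I+N_{j-1}A_j$, gives
\[
\Lip(N_j)\le(1-\eta\mu)\Lip(N_{j-1})+\eta\rho/\mu,
\]
so $\Lip(N_j)\le\rho/\mu^2$ by induction. As $\|J\|\le L$ and $\|\nabla F\|\le M$, the product rule
applied to \eqref{eq:est} gives $\Lip(\widehat h)\le\ell_0$.

\emph{Bias.} Put $H=\nabla_y^2g(z)$. By independence,
\[
\E N_Q=\eta\sum_{i=0}^Q(I-\eta H)^i=H^{-1}-H^{-1}(I-\eta H)^{Q+1},
\]
and $h=\nabla_xf-\nabla_x\nabla_yg\,(\E N_Q)\nabla_yf$. Thus $\|h-h_\infty\|\le C_Q$. The Lipschitz
bound passes to the mean $h$ and to its limit $h_\infty$ as $Q\to\infty$.

\emph{Variance.} The Efron--Stein inequality \cite[Theorem~3.1]{BLM}, applied to each coordinate, states
that a square-integrable function $Z$ of independent variables satisfies
$\E\|Z-\E Z\|^2\le\sum_i\E\|Z-\E_iZ\|^2$, where $\E_i$ integrates over the $i$th variable only. Take the
batches as the variables. The estimator is affine in each batch average, so $\mathcal B_F$ contributes at
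most $(1+L^2\nu^2)M^2/S$, and $\mathcal B_G$ at most $L^2\nu^2M^2/S$.

The batch $\mathcal B_j$ enters only through $-JN_{j-1}A_jw_j$, where
$w_j=A_{j+1}\cdots A_Q\nabla_yF(z;\mathcal B_F)$ is independent of $\mathcal B_j$. It therefore
contributes at most $L^2\nu^2/S$ times
\[
\E\|\eta\nabla_y^2G(z;\zeta)w_j\|^2\le\E\langle w_j,\eta Hw_j\rangle
=\E\langle w_j,(I-A_j)w_j\rangle\le\E\|w_j\|^2-\E\|w_{j-1}\|^2 .
\]
Here $\zeta$ is an independent sample, $w_{j-1}=A_jw_j$, and both inequalities use $X^2\preceq X$ for
$0\preceq X\preceq I$. The sum over $j$ telescopes to at most $\E\|w_Q\|^2\le M^2$. The total is at most
$(1+3L^2\nu^2)M^2/S$.
\end{proof}

A reader who wants only the $\tO(\epsilon^{-1.5})$ complexities can replace the variance step by the
trivial bound $\|\widehat h\|\le2\kappa M$.

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Write $\Psi(z)=\psi(x)+cg(z)$ with $\psi=\Phi-\Phi^*-cg^*$. Since
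$\nabla g^*(x)=\nabla_xg(x,y^*(x))$, we have $\nabla\psi(x)=\varphi(x,y^*(x))$, where
$\varphi=h_\infty-c\nabla_xg$ is $2\ell$-Lipschitz. Hence $\nabla\psi$ is Lipschitz with constant
$2\ell(1+\kappa)\le4\kappa\ell$, and
\begin{equation}\label{eq:bias}
\|\nabla_x\Psi(z)-h_\infty(z)\|=\|\varphi(x,y^*(x))-\varphi(z)\|\le2\ell\delta .
\end{equation}
Apply the descent lemma to $\psi$ and to $cg$, using $cL\le\kappa\ell$. Then use the identity
$-2\langle p,w\rangle=\|w-p\|^2-\|p\|^2-\|w\|^2$ and the bounds on $a$ and $b$:
\begin{align*}
\Psi(z^+)-\Psi(z)
&\le-a\langle\nabla_x\Psi,v\rangle-cb\langle\nabla_yg,u\rangle
+\tfrac52\kappa\ell a^2\|v\|^2+\tfrac12cLb^2\|u\|^2\\
&\le a\Big(\tfrac12\|v-\nabla_x\Psi\|^2-\tfrac13\|v\|^2\Big)
+\frac{cb}2\Big(\|e^y\|^2-\|\nabla_yg\|^2-\tfrac56\|u\|^2\Big).
\end{align*}
Now $\|\nabla_yg\|\ge\mu\delta$, and \eqref{eq:bias} gives
\[
\tfrac12\|v-\nabla_x\Psi\|^2\le\tfrac12\big(\|e^x\|+C_Q+2\ell\delta\big)^2
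\le2\|e^x\|^2+2C_Q^2+4\ell^2\delta^2 .
\]
Adding $aR$ to both sides finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
With $\omega=\widehat p-p$,
\[
w^+-p(z^+)=(1-\theta)\big(w-p(z)\big)
+\Big[\theta\,\omega(z^+)+(1-\theta)\big(\omega(z^+)-\omega(z)\big)\Big].
\]
Condition on $(z,z^+,w)$. The bracket has mean zero, so the cross term vanishes. The difference
$\omega(z^+)-\omega(z)$ is an average of $B$ independent centered vectors, each of variance at most
$\Lambda^2\|z^+-z\|^2$. The triangle inequality in $L^2$ and $(1-\theta)^2\le1-\theta\le1$ give the
claim.
\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:mrbo}}

The condition on $m$ gives $\eta_k\le1$ and $c_i\eta_k^2\le1$. Also $\lambda\mu\le1/6$. Take
\[
c=\frac{10\gamma\ell^2}{\lambda\mu^2}\le\frac\ell L,\qquad
a=\gamma\eta_k\le\frac1{60\kappa\ell},\qquad b=\lambda\eta_k
\]
in Proposition~\ref{prop:descent}. The terms in $\delta$ cancel, and we obtain
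\begin{equation}\label{eq:A}
\frac{\Psi(z_{k+1})-\Psi(z_k)}{\gamma}+\eta_kR_k\le\eta_kT_k+2\eta_kC_Q^2,
\end{equation}
where
\[
T_k=\frac94\|e_k^x\|^2+\frac{5\ell^2}{\mu^2}\|e_k^y\|^2
-\frac1{12}\|v_k\|^2-\frac{4\ell^2}{\mu^2}\|u_k\|^2 .
\]

Let $\Delta_k=\E(\|e_k^x\|^2+\|e_k^y\|^2)$. Apply Proposition~\ref{prop:var} to each of the two
estimators, with $B=1$, $\Lambda=\ell$ and $s^2=\bar\sigma^2/S$:
\[
\Delta_{k+1}\le\Delta_k-\eta_k^2\,\E\Big[c_1\|e_k^x\|^2+c_2\|e_k^y\|^2
-4\ell^2\gamma^2\|v_k\|^2-4\ell^2\lambda^2\|u_k\|^2\Big]+2s^2(c_1^2+c_2^2)\eta_k^4 .
\]
Divide by $\lambda\mu\eta_k$. By concavity of the cube root,
\[
\frac1{\eta_k}-\frac1{\eta_{k-1}}\le\frac1{3d(m+k-1)^{2/3}}\le\frac{2\eta_k^2}{3d^3}
\le\frac{2\eta_k}{3d^3}.
\]
Moreover $4\ell^2\gamma^2/(\lambda\mu)\le1/12$ and $4\ell^2\lambda^2/(\lambda\mu)\le4\ell^2/\mu^2$. The
conditions on $c_1$ and $c_2$ therefore give
\begin{equation}\label{eq:B}
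\frac1{\lambda\mu}\Big(\frac{\Delta_{k+1}}{\eta_k}-\frac{\Delta_k}{\eta_{k-1}}\Big)
\le-\eta_k\E T_k+\frac{2s^2(c_1^2+c_2^2)}{\lambda\mu}\eta_k^3 .
\end{equation}

Add \eqref{eq:B} to the expectation of \eqref{eq:A}, so that $T_k$ cancels, and sum over $k$. Since
$0\le\Psi\le\Gamma$, $\Delta_1\le2\bar\sigma^2/S_0$ and $\eta_K\le\eta_k\le\eta_k^3/\eta_K^2$,
\[
\eta_K\sum_{k=1}^K\E R_k\le\frac{\Gamma(z_1)}\gamma+\frac{2\bar\sigma^2}{S_0\lambda\mu\eta_0}
+\Big(\frac{2s^2(c_1^2+c_2^2)}{\lambda\mu}+\frac{2C_Q^2}{\eta_K^2}\Big)\sum_{k=1}^K\eta_k^3 .
\]
Finally $\sum_{k=1}^K\eta_k^3\le d^3\log(1+K/m)$, and $R_k$ is the summand in the theorem. Divide by
$K\eta_K$. \qed

\subsection{Proof of Corollary~\ref{cor:mrbo}}

Take $\ell=\ell_0$, fix admissible constants $\lambda,\gamma,d,c_1,c_2$, and choose $Q=\cO(\log(m+K))$ with
$C_Q^2\le(m+K)^{-2/3}$. If $m$ and $S_0=S$ are constant, then $M'=\cO(\log K)$. If $m=K$, which is
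admissible for large $K$, and $S_0=\lceil K^{1/3}\rceil$, then $M'=\cO(1)$. By \eqref{eq:grad}, a
uniformly random iterate is $\epsilon$-stationary for $K=\tO(\epsilon^{-1.5})$ in the first case and for
$K=\Theta(\epsilon^{-1.5})$ in the second. The run uses $\cO(S_0+KS)$ gradients and Jacobian-vector
products, and $\cO(Q)$ times as many Hessian-vector products. \qed

\section{Proof of Theorem~\ref{thm:vrbo}}

\subsection{Proof of Proposition~\ref{prop:inner}}

An inner step gives
\[
u_{k,t+1}=u_{k,t}+\widehat r(z_{k,t+1})-\widehat r(z_{k,t})=(I-\beta\bar H)u_{k,t},
\]
where $\bar H$ is the batch Hessian in $y$, averaged along the step. As $0\preceq\beta\bar H\preceq I$,
the norm $\|u_{k,t}\|$ is nonincreasing in $t$. Thus
$\|u_{k,n}\|^2\le\frac1n\sum_{t<n}\|u_{k,t}\|^2$. It remains to square
$\mu\delta_{k+1}\le\|\nabla_yg(z_{k,n})\|\le\|u_{k,n}\|+\|e_{k,n}^y\|$. \qed

\subsection{Main Proof of Theorem~\ref{thm:vrbo}}

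Take $c=\ell/L$, and let
\[
W_k=\Psi(z_k)+5\alpha\ell^2\delta_k^2,\qquad
p_k=\alpha^2\|v_k\|^2+\beta^2\sum_{t<n}\|u_{k,t}\|^2 .
\]
Thus $p_k$ is the sum of the squared steps in iteration $k$, and $0\le W_k\le\Gamma(z_k)$. Apply
Proposition~\ref{prop:descent} once with $(a,b)=(\alpha,0)$ and $n$ times with $(a,b)=(0,\beta)$,
discarding the negative terms in $\delta$. Bound $5\alpha\ell^2\delta_{k+1}^2$ by
Proposition~\ref{prop:inner}, using $5\alpha\ell^2\le c\mu/3\le c\beta n\mu^2/48$. The sum of these
inequalities is
\begin{equation}\label{eq:C}
\begin{aligned}
W_{k+1}-W_k+\alpha R_k\le{}&2\alpha C_Q^2+\frac{9\alpha}4\|e_k^x\|^2
+\frac{c\beta}2\sum_{t<n}\|e_{k,t}^y\|^2+\frac{c\beta n}{24}\|e_{k,n}^y\|^2\\
&-\frac\alpha{12}\|v_k\|^2-\frac{3c\beta}8\sum_{t<n}\|u_{k,t}\|^2 .
\end{aligned}
\end{equation}
The second line is at most $-\ell p_k$, because $\alpha\ell\le1/15$ and $\beta L\le1/9$.

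Let $P_k=\sum_{j=q\lfloor k/q\rfloor}^{k}\E p_j$, so that $\sum_{k<K}P_k\le q\sum_{k<K}\E p_k$. Apply
Proposition~\ref{prop:var} with $\theta=0$ and $B=S_2$ to each move since the last restart:
\[
\E\|e_k^x\|^2\le\frac{\bar\sigma^2}{S_1}+\frac{\ell^2P_k}{S_2},\qquad
\E\|e_{k,t}^y\|^2\le\frac{\bar\sigma^2}{S_1}+\frac{L^2P_k}{S_2}\quad(0\le t\le n).
\]
Insert these in the expectation of \eqref{eq:C}. Since $n\ge16/(\mu\beta)\ge144$, the coefficient of
$P_k$ is
\[
\frac\ell{S_2}\Big(\frac94\alpha\ell+\frac{13}{24}\beta Ln\Big)
\le\frac\ell{S_2}\Big(\frac3{20}+\frac{13n}{216}\Big)\le\frac{\ell n}{16S_2}\le\frac\ell q .
\]
After summing over $k<K$, the terms $-\ell\,\E p_k$ therefore absorb all the terms in $P_k$, and
\[
\alpha\sum_{k<K}\E R_k\le\Gamma(z_0)
+K\Big(\frac{9\alpha}4+\frac{13c\beta n}{24}\Big)\frac{\bar\sigma^2}{S_1}+2\alpha KC_Q^2 .
\]
Divide by $\alpha K$ and use \eqref{eq:grad}. \qed

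\subsection{Proof of Corollary~\ref{cor:vrbo}}

Take $\ell=\ell_0$, $\alpha=\frac1{15\kappa\ell}$, $\beta=\frac1{9L}$, $n=\lceil144\kappa\rceil$,
$q=\lceil\epsilon^{-0.5}\rceil$ and $S_2=qn$. The bound in Theorem~\ref{thm:vrbo} is at most $\epsilon$
for suitable $K,S_1=\Theta(\epsilon^{-1})$ and $Q=\cO(\log\frac1\epsilon)$. Output a uniformly random
iterate. The run uses $\cO(\lceil K/q\rceil S_1+KnS_2)=\cO(\epsilon^{-1.5})$ gradients and
Jacobian-vector products, and $\cO(Q)$ times as many Hessian-vector products. \qed

\section{Comparison with the Original Statements}\label{app:compare}

Nothing in this section is used in the proofs above. The statements in \cite{YJL} involve two constants,
the second of which is called $G^2$ there:
\begin{align*}
L_Q^2&=2L^2+\eta^2(Q+1)^2\big(4\tau^2M^2+8L^4+2L^2\eta^2M^2\rho^2Q^2\big),\\
V&=\frac{M^2}{S}\big(2+12L^2\eta^2(Q+1)^2+4L^2\eta^4\sigma^2(Q+2)(Q+1)^2\big).
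\end{align*}

\subsection{MRBO}

Put $\ell=L'=\max\{\ell_0,L_Q\}$. The hypotheses of \cite[Theorem~1]{YJL} imply
$\gamma\le\lambda\mu/(\sqrt{150}\,\kappa\ell)$ and
$c_2\ge\frac2{3d^3}+\frac{75\lambda\ell^2}{2\mu}$, as well as our conditions on $\lambda$, $c_1$ and $m$.
So Theorem~\ref{thm:mrbo} applies, with $S_0=S$ and $\Gamma(z_1)=\Phi(x_1)-\Phi^*$. Since
$\bar\sigma^2/S\le\bar V:=\max\{V,\sigma^2/S\}$, it gives
\[
M'\le\frac{\Phi(x_1)-\Phi^*}{\gamma d}
+\Big(\frac{2\bar V(c_1^2+c_2^2)d^2}{\lambda\mu}+\frac{2C_Q^2d^2}{\eta_K^2}\Big)\log(m+K)
+\frac{2\bar V}{\lambda\mu d\eta_0}.
\]
This is the printed bound, read in expectation and with $c_1^2$ for the misprint $c_1^1$, apart from two
changes. Scalar examples show that the printed version fails at both places.

\medskip\noindent{\bf $V$ is replaced by $\bar V$.} The original proof does this tacitly, since its
Lemma~5 uses $V$ for the variance of the inner gradient too. Take $F=0$, $M=0$ and $G=y^2/2+\zeta y$ with
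$\zeta$ standard normal. The printed $M'$ is zero, but $y_2\ne y^*(x_2)$ almost surely.

\medskip\noindent{\bf The last term is not divided by $S$ a second time.} The printed term is
$2V/(S\lambda\mu d\eta_0)$, although $V$ already contains $1/S$. Take $F=\xi x$ with $\xi$ a uniform
random sign and $G=y^2/2$, so that $\Phi=0$, $M=L=\mu=1$ and $\sigma=\tau=\rho=0$. Let $Q=1$,
$\eta=1-1/m$ and $K=\lceil m^{2/3}\rceil$, and send $m\to\infty$ with the other parameters fixed. Here
$v_{k+1}$ is $(1-c_1\eta_k^2)v_k$ plus independent centered noise, and $\E v_1^2=1/S$. The left side
therefore has lower limit at least $e^{-2c_1d^2}/(4S)$. The printed right side tends to
$100/(S^2\lambda\mu d^2)$, which is smaller for large $S$.

\medskip
Corollary~1 of \cite{YJL} states the gradient count without logarithms, by treating $M'$ as a constant.
With a constant batch size, its theorem yields $\tO(\epsilon^{-1.5})$, as ours does. We obtain the count
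without logarithms only with the larger first batch of Corollary~\ref{cor:mrbo}.

\subsection{VRBO}

Theorem~2 of \cite{YJL} takes $\beta=\frac2{13L_Q}$, $n=\frac{16}{\mu\beta}$ and
$q=\frac{\mu L\beta S_2}{\mu+L}$. As $L_Q\ge\sqrt2L$, these satisfy $\beta\le\frac1{9L}$ and
$qn\le16S_2$. It also takes $\alpha=1/(20\max\{L_Q,L_\Phi\}^3)$, where $L_\Phi$ does not depend on $Q$.

The original proof requires the constant $1/L''$ of its Lemma~21 to be positive. This forces
$124\alpha^2\ell_0^2L_Q^2<\mu^2$, and hence our condition $\alpha\le1/(15\kappa\ell_0)$. In any case our
condition holds for all but finitely many $Q$, and for those exceptions a bound
$\cO((1-\eta\mu)^{2Q})$ is trivial because $\|\nabla\Phi\|\le2\kappa M$. Since $1/\alpha=\cO(Q^6)$, with
exactly the original parameters we obtain
\[
\frac1K\sum_{k<K}\E\|\nabla\Phi(x_k)\|^2=\cO\Big(\frac{Q^6}K+\frac{Q^6}{S_1}+(1-\eta\mu)^{2Q}\Big).
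\]

The printed bound is $\cO\big(Q^4/K+Q^6/S_1+Q^4(1-\eta\mu)^{2Q}\big)$. Theorem~\ref{thm:vrbo} proves it for
every admissible $\alpha=\Omega(Q^{-4})$, but its first term is false for the printed $\alpha$. Take
$F=\sin x$, $G=y^2+\cos y$, $x_0=0$ and $\eta=1/4$, with $M=\mu=\rho=1$ and $L=3$. Then $v_k=\cos x_k$ and
$\alpha=\Theta(Q^{-6})$. For $K=Q^5$ and $S_1=Q^7$ we have $|x_k|\le\alpha K\to0$ as $Q\to\infty$. The left
side thus tends to $1$, while the printed bound tends to $0$. The correction affects only logarithmic
factors in the complexity.

\end{document}
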